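\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\mF}{\mathbf F}
\newcommand{\mW}{\mathbf W}
\newcommand{\mB}{\mathbf B}
\newcommand{\mM}{\mathbf M}
\newcommand{\Ld}{\mathcal L^{\mathrm{down}}}
\newcommand{\Lu}{\mathcal L^{\mathrm{up}}}
\newcommand{\RQd}{\mathrm{RQ}_{\mathrm{down}}}
\newcommand{\RQu}{\mathrm{RQ}_{\mathrm{up}}}
\newcommand{\Eu}{E_{\mathrm u}}
\newcommand{\Ec}{E_{\mathrm c}}
\newcommand{\Pu}{P_{\mathrm u}}
\newcommand{\Pc}{P_{\mathrm c}}

\title{A Sharp Hodge Spectral Trichotomy\\ for Nonlinear Simplicial Neural Networks}
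\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deep linear simplicial networks with shared symmetric weights obey a trichotomy: three growth rates decide whether their features become harmonic-, gradient-, or curl-dominant. With a nonlinear activation, this was known only for contractive layers and small inputs. We determine when it holds for almost every input, of any size. Our activations include the identity, $\tanh$, $\arctan$, softsign, and leaky $\tanh$. Let $\alpha$ be the top eigenvalue of the linear part of the layer and $s$ the slope of the activation at infinity. We prove the trichotomy, with convergence rates, whenever $\alpha$ lies outside the \emph{saturation window} $(1,1/s)$. The window is empty for the identity, which recovers the linear theorem. Inside the window, the trichotomy fails for almost every input under a mild condition on the selected eigenspace. When the Euler step is stable and all competing eigenspaces are damped, we show that an approximate trichotomy survives, with an explicit bound on the misplaced feature mass that does not depend on the size of the complex, the width, or the input. Finally, we construct weighted complexes on which this bound is asymptotically attained, and show that amplifying a second eigenspace can overturn the linear prediction.
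\end{abstract}

\section{Introduction}

Simplicial neural networks process flows on edges and signals on higher-dimensional faces by alternating Hodge Laplacian filters with an elementwise activation \citep{roddenberry}. A basic question is which part of the Hodge spectrum remains after many layers. \citet[Thm.~3.6]{liao} answered it for linear layers with symmetric, depth-shared weights. Their \emph{spectral concentration trichotomy} states that the normalized features of almost every input approach the harmonic space, the top gradient eigenspace, or the top curl eigenspace, according to which of three explicit rates is largest.

An activation such as $\tanh$ destroys the invariance of these spaces. \citet[Prop.~3.7]{liao} retain the limiting statement when the layer is a strict contraction and the input is small relative to its alignment with the leading eigenspace. Otherwise their bound applies only up to a finite depth. They observe that trained $\tanh$ networks can miss the predicted limit, and leave nonlinear layers that amplify their leading eigenspace as an open problem.

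\paragraph{Contributions.}
We extend the trichotomy to nonlinear layers without restricting the size of the input, and we describe the limit at every gain. The trichotomy holds for contractive layers, for critical layers, and for amplifying layers whose gain is at least the reciprocal of the activation's limiting slope (Theorem~\ref{thm:main}). At all remaining gains it fails in general (Theorem~\ref{thm:window} and Corollary~\ref{cor:iff}). For those gains we bound the limiting error, provided the step is stable and competing eigenspaces are damped (Theorem~\ref{thm:window}). The bound is optimal, including its constant (Proposition~\ref{prop:sharp}), and the damping hypothesis cannot be dropped (Proposition~\ref{prop:reversal}). The treatment of unbounded features rests on an asymptotic expansion of every orbit (Lemma~\ref{lem:structure}).

\section{Preliminaries}

We fix notation and recall the linear theory, following the setting of \citet{liao}.

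\subsection{Hodge Laplacians and Rayleigh Quotients}

Consider a finite oriented simplicial complex with $N_1$ edges and boundary matrices $\mB_1,\mB_2$. Given positive diagonal weights $\mM_k$ on its $k$-faces, put
\[
\hat\mB_k=\mM_{k-1}^{-1/2}\mB_k\mM_k^{1/2},\qquad
\Ld=\hat\mB_1^\top\hat\mB_1,\qquad \Lu=\hat\mB_2\hat\mB_2^\top .
\]
This covers the combinatorial Laplacians and the root-to-leaf normalization of \citet{vigano}. Because $\Ld\Lu=0$, edge signals split orthogonally into the gradient space $\operatorname{im}\Ld$, the curl space $\operatorname{im}\Lu$, and the harmonic space $\ker\Ld\cap\ker\Lu$ of dimension $\beta_1$. Write $\nu_g^{\max}=\lambda_{\max}(\Ld)$ and $\nu_c^{\max}=\lambda_{\max}(\Lu)$. Features $\mF\in\R^{N_1\times d}$ carry the Frobenius inner product.

\begin{definition}[Concentration regimes {\citep{liao}}]
For $\mF\ne0$, let
\[
\RQd(\mF)=\frac{\langle\mF,\Ld\mF\rangle}{\|\mF\|^2},\qquad
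\RQu(\mF)=\frac{\langle\mF,\Lu\mF\rangle}{\|\mF\|^2}.
\]
A sequence of nonzero features is \emph{harmonic-dominant} (HD), \emph{gradient-dominant} (GD), or \emph{curl-dominant} (CD) if this pair tends to $(0,0)$, $(\nu_g^{\max},0)$, or $(0,\nu_c^{\max})$, respectively.
\end{definition}

\subsection{Nonlinear Simplicial Layers}

For a step size $\tau>0$ and symmetric weights $\mW_0,\mW_1,\mW_2\in\R^{d\times d}$, we study
\begin{equation}\label{eq:layer}
\mF_{m+1}=\sigma(T\mF_m),\qquad
T\mF:=\mF+\tau\bigl(\mF\mW_0+\Ld\mF\mW_1+\Lu\mF\mW_2\bigr),
\end{equation}
with $\sigma$ applied entrywise. The operator $T$ is self-adjoint. We call an eigenvalue $1+\tau\mu$ of $T$ a \emph{multiplier}, and $\mu$ its \emph{rate}.

\begin{definition}[Admissible activation]\label{def:act}
An odd function $\sigma:\R\to\R$ is \emph{admissible} if
\begin{itemize}
\item[(A1)] its restriction to $[0,\infty)$ extends real-analytically to a neighborhood of $[0,\infty)$;
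\item[(A2)] $\sigma'(0)=1$, and $\sigma'$ is positive and nonincreasing on $[0,\infty)$;
\item[(A3)] the \emph{limiting slope} $s:=\lim_{t\to\infty}\sigma'(t)$ is zero, or else $\sigma'(t)-s=O(e^{-\epsilon t})$ for some $\epsilon>0$.
\end{itemize}
Its \emph{saturation window} is the open interval $(1,1/s)$, where $1/0=\infty$.
\end{definition}

Examples are the identity ($s=1$), the sigmoids $\tanh$, $\arctan$ and $t/(1+|t|)$ ($s=0$), and the leaky activations $st+(1-s)\tanh t$ with $0<s<1$. An admissible activation is $C^1$, and its derivative extends continuously to $[-\infty,\infty]$. If $\sigma\ne\mathrm{id}$, analyticity makes $\sigma'$ strictly decreasing on $[0,\infty)$. In that case
\begin{equation}\label{eq:sector}
s<\sigma'\le1\ \text{ on }\R,\qquad
\sigma(t)/t\ \text{ decreases strictly from $1$ to $s$ on }(0,\infty),
\end{equation}
and $\sigma(t)=t-c_\sigma t^p+O(t^{p+1})$ as $t\downarrow0$, for some $c_\sigma>0$ and integer $p\ge2$.

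\paragraph{The linear prediction.}
The endpoint rates of \citet{liao} are
\[
\rho_H=\lambda_{\max}(\mW_0),\quad
\rho_G=\lambda_{\max}(\mW_0+\nu_g^{\max}\mW_1),\quad
\rho_C=\lambda_{\max}(\mW_0+\nu_c^{\max}\mW_2).
\]
Let $\mu_*$ and $\mu_{\min}$ be the largest and smallest rates of $T$. Set $\alpha=1+\tau\mu_*$ and $E_*=\ker(T-\alpha I)$. We impose the same hypotheses as the linear trichotomy at discrete depth.

\begin{assumption}\label{ass}
The complex contains a triangle and $\beta_1>0$. Exactly one of $\rho_H,\rho_G,\rho_C$ attains their maximum. The step size satisfies $2+\tau(\mu_*+\mu_{\min})>0$.
\end{assumption}

The step-size condition gives $\alpha=\|T\|>0$ and $\kappa:=\|T|_{E_*^\perp}\|/\alpha<1$. The \emph{selected eigenspace} $U\subset\R^{N_1}$ is the harmonic space, $\ker(\Ld-\nu_g^{\max}I)$, or $\ker(\Lu-\nu_c^{\max}I)$, according as $\rho_H$, $\rho_G$, or $\rho_C$ is largest. The features with all columns in $U$ form a $T$-invariant space $\mathcal U$. Convexity of $\nu\mapsto\lambda_{\max}(\mW_0+\nu\mW_i)$ yields
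\begin{equation}\label{eq:endpoint}
\mu_*=\max\{\rho_H,\rho_G,\rho_C\},\qquad E_*\subseteq\mathcal U
\end{equation}
\citep[Lem.~F.1 and the proof of Thm.~3.6]{liao}. We measure the error of the prediction by the \emph{leakage}
\[
\ell(\mF):=\operatorname{dist}(\mF,\mathcal U)^2/\|\mF\|^2 .
\]
Expansion in a joint eigenbasis shows that $\RQd$ and $\RQu$ differ from their predicted limits by at most $\nu_g^{\max}\ell$ and $\nu_c^{\max}\ell$. The predicted regime occurs if and only if $\ell(\mF_m)\to0$ \citep[Lem.~D.1]{liao}.

\section{Nonlinear Hodge Spectral Concentration}\label{sec:theory}

Throughout, $\sigma$ is admissible and Assumption~\ref{ass} holds. ``Almost every'' refers to Lebesgue measure on all of $\R^{N_1\times d}$. Proofs are in Appendices~\ref{app:orbits} and~\ref{app:proofs}.

\subsection{Asymptotic Regimes of the Nonlinear Layer}

Outside the saturation window, the activation does not change the regime.

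\begin{theorem}[Nonlinear trichotomy]\label{thm:main}
Suppose $\alpha\notin(1,1/s)$. For almost every $\mF_0$, the iterates \eqref{eq:layer} never vanish, and they are
\begin{itemize}
\item[(i)] HD if $\rho_H>\max\{\rho_G,\rho_C\}$;
\item[(ii)] GD if $\rho_G>\max\{\rho_H,\rho_C\}$;
\item[(iii)] CD if $\rho_C>\max\{\rho_H,\rho_G\}$.
\end{itemize}
Moreover, for $\sigma\neq\mathrm{id}$ and with constants that may depend on the network and on $\mF_0$,
\begin{equation}\label{eq:rates}
\ell(\mF_m)\le\frac{\operatorname{dist}(\mF_m,E_*)^2}{\|\mF_m\|^2}=
\begin{cases}
O\bigl(m^2\max\{\kappa,\alpha^{p-1}\}^{2m}\bigr),&\alpha<1,\\
O(m^{-2}),&\alpha=1\text{ or }s\alpha=1,\\
O\bigl(m^2\max\{\kappa,(s\alpha)^{-1}\}^{2m}\bigr),&s\alpha>1.
\end{cases}
\end{equation}
\end{theorem}

\paragraph{Consequences.}
For $\sigma=\mathrm{id}$ the window is empty, and Theorem~\ref{thm:main} is the trichotomy of \citet{liao} at discrete depth. For $\alpha<1$ it gives the rate of their Proposition~3.7(ii) without the smallness condition on the input. The critical value $\alpha=1$ arises without any tuning: pure Laplacian propagation has $\mW_0=0$, so $\alpha=1$ whenever it is predicted to be HD. The case $s\alpha\ge1$ gives exact concentration for nonlinear layers that amplify.

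\paragraph{Outline of the argument.}
Near zero, the layer is a $C^1$-small perturbation of $T$. At infinity it is not a $C^1$-small perturbation of $sT$, because some entries can remain bounded and keep a slope close to $1$ while others diverge. We therefore first prove that along every orbit each entry converges in $[-\infty,\infty]$, separately at even and odd depths. The two-step Jacobians then converge. By symmetry, their limit stretches some direction by a factor of at least $s\alpha$ per layer, and a cone argument shows that orbits growing more slowly than this form a null set. When $s\alpha>1$, only $E_*$ supports such growth.

\subsection{Analysis: Leakage Inside the Saturation Window}

In the window, small features are amplified and large features shrink, so the activation stays nonlinear at the scale of the features. Let $\lambda_\perp=1+\tau\mu_\perp$ be the largest multiplier on $\mathcal U^\perp$, and define
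\[
g(\lambda):=(\lambda-1)(1-s\lambda),\qquad
g_*:=\max_{\lambda\in\operatorname{Spec}(T)}g(\lambda).
\]
The polynomial $g$ is positive exactly on the window.

\begin{theorem}[Limiting leakage]\label{thm:window}
Suppose $1<\alpha<1/s$. For almost every $\mF_0$, the sequences $\mF_{2k}$ and $\mF_{2k+1}$ converge to nonzero limits, and the following hold.
\begin{itemize}
\item[(i)] \emph{(Failure of exact concentration).} If no nonzero $u\in U$ has $\sigma(u)\in U$, then $\limsup_m\ell(\mF_m)>0$.
\item[(ii)] \emph{(Approximate trichotomy).} If $\tau\mu_{\min}>-2$, the two limits equal one fixed point $\mF_\infty$, and $\langle\mF_\infty,g(T)\mF_\infty\rangle>0$. If also $\mu_\perp<0$, then
\begin{equation}\label{eq:leak}
\ell(\mF_\infty)<\Lambda:=\frac{g_*}{g_*+|g(\lambda_\perp)|}\le\frac{\mu_*}{\mu_*-\mu_\perp},
\end{equation}
and the last inequality is an equality when $s=0$.
\end{itemize}
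\end{theorem}

Suppose $U$ is a line spanned by $u$, and $t\neq0$. By \eqref{eq:sector}, $\sigma(tu)$ is parallel to $u$ only if the nonzero entries of $u$ have equal modulus. The two theorems therefore give an exact criterion.

\begin{corollary}[Exact range of the trichotomy]\label{cor:iff}
Suppose $U$ is spanned by one vector whose nonzero entries do not all have the same modulus. The predicted regime occurs for almost every input if $\alpha\notin(1,1/s)$, and for almost no input otherwise. For $\tanh$, $\arctan$ and softsign, the first case is precisely $\max\{\rho_H,\rho_G,\rho_C\}\le0$.
\end{corollary}

The bound \eqref{eq:leak} involves only the multipliers and $s$. For example, a $\tanh$ network with $\tau\mu_{\min}>-2$, $\mu_*=0.1$ and $\mu_\perp=-0.9$ ends with more than $90\%$ of its squared feature mass in the predicted eigenspace, on every complex and at every width.

\begin{remark}[Other ranks and filters]
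Once $E_*\subseteq\mathcal U$ is known, the proofs need only that $T$ is self-adjoint, that $\kappa<1$, and that $\mathcal U$ is invariant. The leakage statements thus apply at every simplicial rank, for $\beta_1=0$, and to polynomial filters with symmetric weights, with $U$ the sum of the joint Laplacian eigenspaces that carry the top rate. At rank zero they give a nonlinear form of the low- versus high-frequency dichotomy of \citet{digiovanni}.
\end{remark}

\section{Extremal Examples}\label{sec:examples}

Two constructions show the limits of Theorem~\ref{thm:window}(ii). Both use a single channel and work for every $\tau>0$ and every admissible $\sigma\ne\mathrm{id}$. Proofs are in Appendix~\ref{app:examples}.

\paragraph{Optimality of the leakage bound.}
The worst case is a leading eigenvector with one large entry and many small ones. The activation then acts with slope close to $s$ on the large entry and close to $1$ on the others.

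\begin{proposition}[Sharpness]\label{prop:sharp}
Let $-1<b<1<\alpha<1/s$ and $\delta>0$. There are a weighted complex and channel weights satisfying Assumption~\ref{ass} and $\tau\mu_{\min}>-2$, with top multiplier $\alpha$, $\lambda_\perp=b$ and $g_*=g(\alpha)$, such that $\ell(\mF_\infty)>\Lambda-\delta$ for almost every input.
\end{proposition}

\paragraph{Two amplified eigenspaces.}
When a competing multiplier also lies in the window, the size of the supports can outweigh the order of the rates.

\begin{proposition}[Reversal of the prediction]\label{prop:reversal}
Let $1<b<\alpha<1/s$ and $\delta>0$. There are a root-to-leaf normalized complex and channel weights with harmonic multiplier $\alpha$, curl multiplier $b$ and gradient multiplier $0$ such that, for almost every input, $(\RQd,\RQu)(\mF_m)$ converges to a point within $\delta$ of the CD endpoint. The linear prediction for these weights is HD.
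\end{proposition}

\section{Related Works}

Feature-normalized energies were used to separate low- from high-frequency dominance on graphs by \citet{digiovanni}. Their Hodge counterpart, the endpoint rates, and the linear trichotomy are due to \citet{liao}, which is the closest work to this one. For nonlinear graph networks, \citet{zhang} prove collapse when the dominant eigenvector is also an eigenvector of the activation, under norm or nonnegativity conditions. They note that the only positive eigenvectors of $\tanh$ are constant, which is the obstruction behind Corollary~\ref{cor:iff}. \citet{turan} show that odd activations create stable fixed points near a simple leading eigenvector when the gain is slightly above $1$, and related bifurcations are known in opinion dynamics \citep{bizyaeva,fontan}. The results here require no nonnegativity, no simple eigenvalue in the two theorems, and no proximity to a bifurcation.

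Several of our tools are classical. Symmetric analog networks have a Lyapunov function that restricts their attractors to period at most two, and a gain criterion that excludes period two \citep{marcus,koiran}. Convergence to a single limit through the \L{}ojasiewicz inequality appears in \citet{forti} and, for descent methods, in \citet{attouch}. Lemma~\ref{lem:bounded} combines these ideas. Lemma~\ref{lem:polytope} adapts the potential argument for fictitious play of \citet{monderer}. Lemma~\ref{lem:null} adapts the stable-manifold argument for avoiding saddles \citep{lee} to singular layers and limits at infinity. The case $\alpha\le1$ uses a Perron-type estimate \citep[cf.][]{pituk}, and \eqref{eq:leak} starts from the sector inequality of absolute stability theory \citep{zames}.

\section{Concluding Remarks}

The three endpoint rates of the linear theory also determine the regime of a nonlinear simplicial network, for almost every input, unless the top multiplier lies in the saturation window of the activation. Inside the window, concentration is in general only approximate. For stable steps and damped competing eigenspaces, its worst-case error is given by \eqref{eq:leak}.

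\paragraph{Limitations and future work.}
The weights remain symmetric and shared across depth. Our rates are asymptotic, whereas \citet[Prop.~3.7]{liao} give explicit finite-depth constants for small inputs and a wider class of activations. Proposition~\ref{prop:sharp} chooses the simplex weights freely, so a smaller bound may hold for a fixed normalization. Trained networks may amplify several Hodge eigenspaces. Proposition~\ref{prop:reversal} shows that predicting their regime requires more than the rates, and finding the relevant information about the eigenvectors remains open.

\appendix
\section*{Appendix}

For $\sigma=\mathrm{id}$, Theorem~\ref{thm:main} follows from $\mF_m=T^m\mF_0$, $\kappa<1$ and \eqref{eq:endpoint}. We assume $\sigma\ne\mathrm{id}$ from now on. Identify $\mF_m$ with a vector $x_m\in\R^n$, $n=N_1d$, and let $y_m=Tx_m\in V:=\operatorname{im}T$. Then
\[
x_{m+1}=\sigma(y_m),\qquad y_{m+1}=T\sigma(y_m).
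\]
Write $[m]\in\{0,1\}$ for the parity of $m$. An orbit is \emph{settled} if $y_{2k}$ and $y_{2k+1}$ both converge in $[-\infty,\infty]^n$. Constants may depend on the orbit.

\section{Asymptotic structure of orbits}\label{app:orbits}

\subsection{Bounded sequences}

\begin{lemma}\label{lem:bounded}
For $j=0,1$, let $\sigma^j:\R^n\to\R^n$ act coordinatewise, each coordinate function being either $\sigma$ or affine with slope in $(0,1]$. Suppose $(w_m)$ is bounded and
\[
w_{m+1}=T\sigma^{[m]}(w_m)+e_m,\qquad \|e_m\|\le C\theta^m,\quad 0<\theta<1 .
\]
Then $w_{2k}$ and $w_{2k+1}$ converge.
\end{lemma}

\begin{proof}
\emph{Energy.} On the open box $\sigma^j(\R^n)$, the inverse of $\sigma^j$ is the gradient of a separable function $H_j$. All slopes of $\sigma^j$ lie in $(0,1]$, so $H_j$ is $1$-strongly convex. With $K=(C^2+\frac14)/(1-\theta^2)$, define
\[
\mathcal E(u^0,u^1,t)=H_0(u^0)+H_1(u^1)-\langle u^0,Tu^1\rangle+Kt^2 .
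\]
Put $u_m=\sigma^{[m]}(w_m)$, and let $z_m$ be the point with $u^{[m]}=u_m$, $u^{[m+1]}=u_{m+1}$ and $t=\theta^m$. These points stay in a compact subset of the domain of $\mathcal E$. Set $d_m=\|u_{m+2}-u_m\|$ and $\delta_m=(d_m^2+\theta^{2m})^{1/2}>0$. Since $\nabla H_{[m]}(u_{m+2})=Tu_{m+1}+e_{m+1}$, strong convexity and the symmetry of $T$ give
\begin{equation}\label{eq:descent}
\mathcal E(z_m)-\mathcal E(z_{m+1})\ge\tfrac12d_m^2-\|e_{m+1}\|d_m+(C^2+\tfrac14)\theta^{2m}\ge\tfrac14\delta_m^2 .
\end{equation}
The three blocks of $\nabla\mathcal E(z_{m+1})$ are $e_{m+1}$, $T(u_m-u_{m+2})+e_m$ and $2K\theta^{m+1}$. Hence $\|\nabla\mathcal E(z_{m+1})\|=O(\delta_m)$.

\emph{Finite length.} The inequality of \citet{loj} states that if $f$ is real-analytic near $z$, then $|f-f(z)|^{1-\vartheta}\le C'\|\nabla f\|$ near $z$, for some $\vartheta\in(0,1)$ and $C'$. By (A1) and (A2), on each closed orthant the $C^1$ function $\mathcal E$ agrees locally with an analytic function, and so do their gradients. There are finitely many orthants, so $\mathcal E$ satisfies the inequality near every point.

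By \eqref{eq:descent}, $\mathcal E(z_m)$ decreases strictly to a limit $\mathcal E_\infty$, which is the value of $\mathcal E$ at every accumulation point of $(z_m)$. Put $a_m=\mathcal E(z_m)-\mathcal E_\infty>0$. Cover the compact set of accumulation points by finitely many neighborhoods as above and take the smallest $\vartheta$. This gives $a_m^{1-\vartheta}=O(\delta_{m-1})$. By concavity, for some $c>0$ and all large $m$,
\[
a_m^\vartheta-a_{m+1}^\vartheta\ge\vartheta a_m^{\vartheta-1}(a_m-a_{m+1})
\ge c\,\frac{\delta_m^2}{\delta_{m-1}}\ge c\,(2\delta_m-\delta_{m-1}).
\]
Summing yields $\sum\delta_m<\infty$. Thus $u_m$ converges along each parity, and so does $w_m=\nabla H_{[m]}(u_m)$.
\end{proof}

\subsection{Unbounded orbits}

The next lemma controls the directions in which $sT$ has eigenvalue $\pm1$. It excludes growth that is unbounded but sublinear.

\begin{lemma}\label{lem:polytope}
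Let $\mathcal K$ be a compact convex polytope in a Euclidean space, with support function $\Psi(z)=\max_{\pi\in\mathcal K}\langle z,\pi\rangle$. Suppose that for some $C>0$,
\[
z_{k+1}=z_k+\pi_k+e_k,\qquad \pi_k\in\mathcal K,\qquad
\textstyle\sum_k\|e_k\|<\infty,\qquad \langle z_k,\pi_k\rangle\ge\Psi(z_k)-C .
\]
Then $z_k/k$ converges. If the limit is zero, $(z_k)$ is bounded.
\end{lemma}

\begin{proof}
Replacing $z_k$ by $\sum_{i<k}\pi_i$ changes it by $O(1)$. After enlarging $C$, we may therefore assume $z_0=0$ and $e_k=0$.

\emph{Convergence.} The averages $\bar\pi_k=z_k/k$ lie in $\mathcal K$ and satisfy $\bar\pi_{k+1}-\bar\pi_k=(\pi_k-\bar\pi_k)/(k+1)$. The function $\Gamma(\pi)=\Psi(\pi)-\|\pi\|^2$ is nonnegative and Lipschitz on $\mathcal K$, and
\[
\|\bar\pi_{k+1}\|^2\ge\|\bar\pi_k\|^2+\frac2{k+1}\Bigl(\Gamma(\bar\pi_k)-\frac Ck\Bigr).
\]
Hence $\sum_k\Gamma(\bar\pi_k)/(k+1)<\infty$. Consecutive values of $\Gamma(\bar\pi_k)$ differ by at most $M/k$ for some $M>0$. So $\Gamma(\bar\pi_k)\ge2\epsilon$ forces $\Gamma(\bar\pi_i)\ge\epsilon$ for $k\le i\le(1+\epsilon/M)k$. The contribution of such a block to the series is bounded below independently of $k$, and therefore $\Gamma(\bar\pi_k)\to0$.

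If $\pi\in\mathcal K$ and $\Gamma(\pi)=0$, then $\pi$ belongs to the face on which $\langle\pi,\cdot\rangle$ is maximal. This functional equals $\|\pi\|^2$ on that face, so $\pi$ is its unique point of least norm. Thus $\Gamma$ has finitely many zeros in $\mathcal K$. A bounded sequence with finitely many accumulation points and increments tending to zero converges.

\emph{Boundedness.} Each $z_k$ lies in the cone $\{t\pi:t\ge0,\ \pi\in\mathcal K\}$, which is finitely generated and hence closed. At a nonzero point $z=t\pi$ of this cone, $\Psi(z)\ge t\|\pi\|^2>0$. By compactness, $\Psi(z)\ge c\|z\|$ on the cone for some $c>0$. If $\|z_k\|\ge2C/c$, then
\[
\|z_{k+1}\|\ge\|z_k\|+\langle z_k,\pi_k\rangle/\|z_k\|\ge\|z_k\|+c/2 .
\]
An unbounded sequence $(z_k)$ therefore grows linearly, and $z_k/k\not\to0$.
\end{proof}

\begin{lemma}[Expansion of every orbit]\label{lem:structure}
Let $s>0$ and $A=sT$. Let $\Eu$ and $\Ec$ be the sums of the eigenspaces of $A$ whose eigenvalues have modulus greater than $1$ and equal to $1$, respectively. For every orbit there are $c\in\Eu$ and $v\in\Ec$ such that
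\[
y_m=A^m(c+mv)+w_m,\qquad x_{m+1}=sy_m+O(1),
\]
where $w_{2k}$ and $w_{2k+1}$ converge in $\R^n$. Every orbit is settled.
\end{lemma}

\begin{proof}
The function $\xi(t)=\sigma(t)/s-t$ is odd and increasing. By (A3) it tends exponentially fast to a finite limit $R$ as $t\to\infty$. In particular,
\begin{equation}\label{eq:xi}
t\,\xi(t)\ge R|t|-O(1)\qquad(t\in\R).
\end{equation}
With $\xi_m=\xi(y_m)\in[-R,R]^n$, we have $x_{m+1}=s(y_m+\xi_m)$ and $y_{m+1}=A(y_m+\xi_m)$.

\emph{Exponential part.} Let $\Pu,\Pc$ be the orthogonal projectors onto $\Eu,\Ec$. Define $c=\Pu y_0+\sum_{k\ge0}A^{-k}\Pu\xi_k$, with inverses taken on $\Eu$. Then $\Pu y_m-A^mc=-\sum_{k\ge m}A^{m-k}\Pu\xi_k$ is bounded. The component of $y_m$ orthogonal to $\Eu\oplus\Ec$ is also bounded, since $A$ contracts there. Put $\eta_m=A^m\Pc y_m$. As $A^2=I$ on $\Ec$,
\begin{equation}\label{eq:eta}
y_m=A^m(c+\eta_m)+O(1),\qquad \eta_{m+1}=\eta_m+A^m\Pc\xi_m .
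\end{equation}
In particular, $\eta_m$ has bounded increments and $\eta_m=O(m)$.

\emph{Linear part.} For a given $v\in\Ec$, put $h_m=A^m(c+mv)$ and $\zeta_m=\eta_m-mv$, so that
\[
y_m=h_m+A^m\zeta_m+O(1).
\]
Fix a coordinate $i$ and a parity $j$. Along $[m]=j$, the entry $(h_m)_i$ is $m(A^jv)_i$ plus a linear combination of exponentials $r^m$ with distinct bases $r>1$. If all coefficients vanish, including $(A^jv)_i$, call $(i,j)$ \emph{free}. Otherwise the entry tends to $+\infty$ or to $-\infty$ at least linearly, and we call $(i,j)$ \emph{frozen}. Let $Q_j$ be the face of $[-R,R]^n$ on which each coordinate frozen at parity $j$ equals $\pm R$, with the sign of its limit.

Assume that either $v=0$ or $\zeta_m=o(m)$. In both cases $(y_m)_i/(h_m)_i\to1$ on frozen pairs; for $v=0$ this holds because frozen entries of $h_m$ grow exponentially. Replacing the frozen entries of $\xi_m$ by their limits thus gives
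\[
\hat\xi_m\in Q_{[m]},\qquad \hat\xi_m=\xi_m+O(\theta^m)\quad\text{for some }\theta\in(0,1).
\]
On free pairs, $(y_m)_i=(A^m\zeta_m)_i+O(1)$. Applying \eqref{eq:xi} to these coordinates gives
\begin{equation}\label{eq:nearmax}
\langle A^m\zeta_m,\hat\xi_m\rangle\ge\max_{q\in Q_{[m]}}\langle A^m\zeta_m,q\rangle-O(1).
\end{equation}
Now set
\[
z_k=\zeta_{2k},\qquad \pi_k=\Pc\hat\xi_{2k}+A\Pc\hat\xi_{2k+1}-2v,\qquad
\mathcal K=\Pc Q_0+A\Pc Q_1-2v .
\]
By \eqref{eq:eta}, $z_{k+1}=z_k+\pi_k+O(\theta^{2k})$. Adding \eqref{eq:nearmax} for $m=2k$ and $m=2k+1$, and using $\zeta_{2k+1}=\zeta_{2k}+O(1)$, gives $\langle z_k,\pi_k\rangle\ge\Psi(z_k)-O(1)$. So Lemma~\ref{lem:polytope} applies in $\Ec$.

We use this twice. With $v=0$, it shows that $\eta_m/m$ converges. We then take $v$ to be this limit. Now $\zeta_m=o(m)$, and the second assertion of Lemma~\ref{lem:polytope} shows that $\zeta_m$ is bounded.

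\emph{Bounded part.} For this $v$, the sequence $w_m=y_m-h_m$ is bounded. Since $h_{m+1}=A(h_m+A^mv)$,
\[
w_{m+1}=T\bigl[sw_m+s\hat\xi_m-sA^mv\bigr]+O(\theta^m).
\]
On a free pair, $(w_m)_i=(y_m)_i$ and $(A^mv)_i=0$, so the $i$-th entry of the bracket is $\sigma((w_m)_i)$. On a frozen pair it is $s(w_m)_i$ plus a constant depending only on $(i,[m])$. By Lemma~\ref{lem:bounded}, $w_m$ converges along each parity. Each entry of $h_m$ converges in $[-\infty,\infty]$ along each parity, so the orbit is settled.
\end{proof}

\subsection{Slow orbits form a null set}

For a pair $y^0,y^1\in[-\infty,\infty]^n$, put $D_j=\operatorname{diag}\sigma'(y^j)$ and
\[
\varrho(y^0,y^1):=\|D_1^{1/2}TD_0^{1/2}\| .
\]
Submultiplicativity of the norm shows that
\begin{equation}\label{eq:varrho}
D_0,D_1\succeq s'I\ \text{ with }s'>0\quad\Longrightarrow\quad\varrho\ge s'\alpha .
\end{equation}
For a settled orbit, $\varrho$ denotes the value at its even and odd limits. The growth rate of an orbit is $\chi:=\limsup_m\|y_m\|^{1/m}$.

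\begin{lemma}\label{lem:null}
The inputs $x_0$ whose orbit is settled and satisfies $\chi<\varrho$ form a null set.
\end{lemma}

\begin{proof}
\emph{Preimages of null sets.} The map $y\mapsto T\sigma(y)$ on $V$ has derivative $TD|_V$, with $D$ diagonal and positive definite. If $z\in V$ and $TDz=0$, then $Dz\in\ker T=V^\perp$, so $\langle z,Dz\rangle=0$ and $z=0$. The map is therefore a $C^1$ local diffeomorphism of $V$, and preimages of null sets are null. The same holds for the linear surjection $T:\R^n\to V$. Hence $\{x_0:y_m\in Z\}$ is null for each $m$ and each null set $Z\subset V$.

\emph{Local statement.} Fix a pair $(y^0,y^1)$ and a number $0<r<\varrho(y^0,y^1)$. The nonzero eigenvalues of $J=TD_1TD_0|_V$ are those of the positive semidefinite matrix $D_0^{1/2}TD_1TD_0^{1/2}$, so the largest is $\varrho^2$. Write $V=V_+\oplus V_-$, where $V_+\ne0$ is the generalized eigenspace of $\varrho^2$ and $V_-$ is the sum of the others. We can choose $r^2<r_1<r_2<\varrho^2$ and adapted norms with $|Jz|\ge r_2|z|$ on $V_+$ and $|Jz|\le r_1|z|$ on $V_-$. Give $V$ the norm $|z|=\max\{|z_+|,|z_-|\}$, and let $\epsilon=(r_2-r_1)/2$. If $|J'-J|\le\epsilon$ in operator norm and $|z_+|\ge|z_-|$, then
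\begin{equation}\label{eq:cone}
|(J'z)_+|\ge(r_2-\epsilon)|z_+|=(r_1+\epsilon)|z_+|\ge|(J'z)_-| .
\end{equation}
By continuity of $\sigma'$, there are open boxes $O_j\ni y^j$ in $[-\infty,\infty]^n$ such that $TD_1'TD_0'|_V$ is within $\epsilon$ of $J$ whenever each $D_j'$ is $\operatorname{diag}\sigma'$ evaluated at a point of $O_j$. Consider the Borel set
\[
Z=\{y_0\in V:\ y_m\in O_{[m]}\text{ for all }m\ge0,\ \chi\le r\}.
\]
Take two orbits starting in $Z$. By the mean value theorem in each coordinate, their difference is multiplied every two steps by a matrix $J'$ as above. If the initial difference were a nonzero element of $V_+$, then by \eqref{eq:cone} it would grow at least like $(r_1+\epsilon)^k$ after $2k$ steps. This contradicts $\chi\le r$ for both orbits. So $Z$ meets each translate of $V_+$ at most once, and it is null by Fubini's theorem.

\emph{Countable cover.} For each rational $r>0$, second countability lets us cover the pairs with $\varrho>r$ by countably many of the sets $O_0\times O_1$. This produces countably many null sets $Z$. If a settled orbit has $\chi<\varrho$, choose a rational $r$ between them. Then some $y_{2k}$ lies in one of these sets, and the first step completes the proof.
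\end{proof}

\section{Proofs of the results in Section~\ref{sec:theory}}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Write $x=x^++x^\perp$ with $x^+\in E_*$ and $x^\perp\in E_*^\perp$. By \eqref{eq:endpoint}, it suffices to prove the estimates in \eqref{eq:rates}. In each case below almost every orbit has $\chi>0$, so it never reaches the fixed point $0$.

\emph{Case $\alpha\le1$.} Let $r_m=\|y_m\|$. Since $|\sigma(t)|\le|t|$, we have $r_m\le\alpha^mr_0$. For $\alpha=1$ we need a further estimate. By \eqref{eq:sector} and the expansion of $\sigma$ at zero, $\sigma(t)^2\le t^2-c|t|^{p+1}$ on $[-r_0,r_0]$ for some $c>0$. Thus $r_{m+1}^2\le r_m^2(1-c'r_m^{p-1})$ for some $c'>0$. As long as $r_{m+1}>0$, Bernoulli's inequality gives
\[
r_{m+1}^{-(p-1)}\ge r_m^{-(p-1)}+c'(p-1)/2 ,
\]
so $r_m^{p-1}=O(1/m)$. For all $\alpha\le1$, every orbit therefore tends to zero and is settled with $\varrho=\alpha$. By Lemma~\ref{lem:null}, almost every orbit has $\chi\ge\alpha$. Fix such an orbit, and put
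\[
\epsilon_m=\frac{2\|x_{m+1}-Tx_m\|}{\alpha\|x_m\|}
\le\frac{2\|\sigma(y_m)-y_m\|}{r_m}=O(r_m^{p-1}).
\]
Then $\|x_{m+1}-Tx_m\|\le\alpha\epsilon_m\max\{\|x_m^+\|,\|x_m^\perp\|\}$ and $\epsilon_m\to0$.

If $\|x_m^+\|<\|x_m^\perp\|$ held for all large $m$, we would have $\|x_{m+1}^\perp\|\le\alpha(\kappa+\epsilon_m)\|x_m^\perp\|$ and hence $\chi\le\alpha\kappa<\alpha$. So $t_m:=\|x_m^\perp\|/\|x_m^+\|\le1$ for arbitrarily large $m$. Whenever $t_m\le1$ and $2\epsilon_m\le1-\kappa$,
\[
t_{m+1}\le\frac{\kappa t_m+\epsilon_m}{1-\epsilon_m}\le1,
\qquad\text{and consequently}\qquad t_{m+1}\le\kappa t_m+2\epsilon_m .
\]
By induction these inequalities hold for all large $m$. For $\alpha<1$ we have $\epsilon_m=O(\alpha^{(p-1)m})$, which gives $t_m=O(m\max\{\kappa,\alpha^{p-1}\}^m)$. For $\alpha=1$ we have $\epsilon_m=O(1/m)$, which gives $t_m=O(1/m)$. Squaring proves the estimates.

\emph{Case $s\alpha>1$.} Every orbit is settled by Lemma~\ref{lem:structure}, and $\varrho\ge s\alpha$ by \eqref{eq:varrho}. By Lemma~\ref{lem:null}, almost every orbit has $\chi\ge s\alpha$. The expansion in Lemma~\ref{lem:structure} gives
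\[
y_m=(s\alpha)^mc^++O\bigl((\kappa s\alpha)^m+m\bigr).
\]
If $c^+=0$, then $\chi\le\max\{\kappa s\alpha,1\}<s\alpha$. So $c^+\ne0$ for almost every input. Since $x_{m+1}=sy_m+O(1)$, we obtain $\|x_m^\perp\|/\|x_m\|=O(\kappa^m+m(s\alpha)^{-m})$.

\emph{Case $s\alpha=1$.} Here $\Eu=0$ and $\Ec=E_*$, so $y_m=mv+w_m$ with $v\in E_*$. If $v=0$, the even and odd limits of $y_m$ are finite. All limiting slopes then exceed $s$ by \eqref{eq:sector}, and \eqref{eq:varrho} gives $\varrho>s\alpha=1\ge\chi$. By Lemma~\ref{lem:null}, $v\ne0$ for almost every input. Then $x_{m+1}=smv+O(1)$, and $\|x_m^\perp\|/\|x_m\|=O(1/m)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:window}}

\begin{proof}
\emph{Convergence.} Choose $s<s'<1/\alpha$. Then $|\sigma(t)|\le s'|t|+C$ for some $C$, so $\|y_{m+1}\|\le s'\alpha\|y_m\|+\alpha C\sqrt n$, and every orbit is bounded. By Lemma~\ref{lem:bounded}, $x_{2k}\to x^0$ and $x_{2k+1}\to x^1$, where $x^1=\sigma(Tx^0)$ and $x^0=\sigma(Tx^1)$. If one limit vanishes, both do, and then $\varrho=\alpha>1\ge\chi$. By Lemma~\ref{lem:null}, both limits are nonzero for almost every input.

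\emph{Part (i).} Suppose $\ell(\mF_m)\to0$. Then $x^0,x^1\in\mathcal U$. The matrix $Tx^0$ lies in $\mathcal U$ and is nonzero, since $\sigma(Tx^0)=x^1\ne0$. For any nonzero column $u\in U$ of this matrix, $\sigma(u)$ is a column of $x^1$ and lies in $U$. This contradicts the hypothesis.

\emph{Part (ii).} The condition $\tau\mu_{\min}>-2$ says that $T\succ-I$. By the mean value theorem, $z=x^1-x^0$ satisfies $z=-DTz$ for a diagonal matrix $0\prec D\preceq I$. Hence $\|z\|^2\le\langle z,D^{-1}z\rangle=-\langle z,Tz\rangle$, which forces $z=0$.

Let $x=\sigma(Tx)\ne0$ be the limit. By \eqref{eq:sector}, $(t-\sigma(t))(\sigma(t)-st)>0$ for $t\ne0$. Summing over the entries $t$ of $Tx\neq0$ gives
\[
0<\langle Tx-x,\ x-sTx\rangle=\langle x,g(T)x\rangle .
\]
Now let $\lambda_\perp<1$. On $(-\infty,1]$ we have $g'\ge1-s>0$. So $g(T)\preceq g(\lambda_\perp)I\prec0$ on $\mathcal U^\perp$, while $g(T)\preceq g_*I$ on $\mathcal U$. Both spaces are invariant, and therefore
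\[
0<g_*\bigl(1-\ell(x)\bigr)-|g(\lambda_\perp)|\,\ell(x).
\]
This is $\ell(x)<\Lambda$. Finally, $g_*\le(\alpha-1)(1-s)$ and $|g(\lambda_\perp)|\ge(1-\lambda_\perp)(1-s)$, both with equality when $s=0$. Hence $\Lambda\le(\alpha-1)/(\alpha-\lambda_\perp)=\mu_*/(\mu_*-\mu_\perp)$.
\end{proof}

\section{Proofs of the results in Section~\ref{sec:examples}}\label{app:examples}

\subsection{Proof of Proposition~\ref{prop:sharp}}

\begin{proof}
\emph{The complex.} Put
\[
h_0=\frac1{1-b},\qquad \bar h=\frac1{\alpha-b},\qquad h_\infty=\frac s{1-sb}.
\]
The inequalities $1<\alpha<1/s$ give $h_\infty<\bar h<h_0$. Define $\omega\in(0,1)$ by $\bar h=\omega h_\infty+(1-\omega)h_0$. Let $v\in\R^{N+1}$ be the unit vector with first entry $\sqrt\omega$ and all other entries $\sqrt{(1-\omega)/N}$. Choose $\epsilon>0$ such that $b_0:=b-\epsilon(\alpha-b)>-1$.

Take a star with $N+1$ edges oriented toward the center. Give the center weight $1$, edge $i$ weight $v_i^2$, and its leaf weight $v_i^2/\epsilon$. On the star, $\Ld=vv^\top+\epsilon I$. Add a hollow triangle and a filled triangle as separate components, with vertex weights so large that $\|\Ld\|\le\epsilon$ on them. Choose scalar channel weights with
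\[
1+\tau\mW_0=b_0,\qquad\tau\mW_1=\alpha-b,\qquad\mW_2=0 .
\]
Then $T=bI+(\alpha-b)vv^\top$ on the star, and the multipliers on the triangles lie in $[b_0,b]\subset(-1,1)$. Thus $\rho_G>\rho_H=\rho_C$, Assumption~\ref{ass} holds, $T\succ-I$, $U=\operatorname{span}(v)$, $\lambda_\perp=b$ and $g_*=g(\alpha)$. Fixed points vanish on the triangles, where the layer is a contraction. By Theorem~\ref{thm:window}, it suffices to show that $\ell(x)\to\Lambda$ as $N\to\infty$ for every choice of nonzero fixed points $x=x^{(N)}$.

\emph{Fixed points.} The map $\psi(t)=t-b\sigma(t)$ is an odd increasing bijection of $\R$. Define $h(u)=\sigma(\psi^{-1}(u))/u$ for $u\ne0$. With $t=\psi^{-1}(u)$ and $k=\sigma(t)/t$, we have $h(u)=k/(1-bk)$. By \eqref{eq:sector}, $h$ is even and decreases strictly from $h_0$ to $h_\infty$ on $(0,\infty)$.

Let $y=Tx$ and $c_N=(\alpha-b)\langle v,x\rangle$. The fixed-point equation gives $\psi(y_i)=c_Nv_i$. Hence $c_N\ne0$ and $x_i=c_Nv_ih(c_Nv_i)$. Write $h_1=h(c_N\sqrt\omega)$ and $h_2=h(c_N\sqrt{(1-\omega)/N})$. Substituting into the definition of $c_N$ yields $\omega h_1+(1-\omega)h_2=\bar h$, that is,
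\[
\omega(h_1-h_\infty)=(1-\omega)(h_0-h_2).
\]
If $c_N$ were bounded along a subsequence, the right side would tend to zero along it while the left side stayed bounded away from zero. So $|c_N|\to\infty$. It follows that $h_1\to h_\infty$, and then that $h_2\to h_0$.

\emph{Leakage.} Since $1-\ell(x)=\langle v,x\rangle^2/\|x\|^2$,
\[
\frac{\ell(x)}{1-\ell(x)}=\frac{\omega h_1^2+(1-\omega)h_2^2-\bar h^2}{\bar h^2}
\longrightarrow\frac{(h_0-\bar h)(\bar h-h_\infty)}{\bar h^2}
=\frac{\alpha-1}{1-b}\cdot\frac{1-s\alpha}{1-sb}=\frac{g(\alpha)}{|g(b)|}.
\]
This is equivalent to $\ell(x)\to\Lambda$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:reversal}}

\begin{proof}
Take the disjoint union of one hollow triangle and $N$ filled triangles, each oriented cyclically. The root-to-leaf weights are $2$ on vertices, $\frac12$ on edges and $\frac16$ on filled triangles. With $P=\frac13\mathbf 1\mathbf 1^\top$, every component has $\Ld=\frac34(I-P)$. Moreover $\Lu=P$ on the filled components and $\Lu=0$ on the hollow one, so $\nu_c^{\max}=1$. Choose the channel weights so that
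\[
T=\alpha I-\tfrac43\alpha\Ld-(\alpha-b)\Lu .
\]
Then $T=\alpha P$ on the hollow component and $T=bP$ on the others, which gives the stated multipliers.

After one layer, the features on each component equal $t\mathbf 1$, with $t\ne0$ for almost every input. They then evolve by $t\mapsto\sigma(\lambda t)$, where $\lambda\in\{\alpha,b\}$. This map is odd and increasing, and $\sigma(\lambda t)/t$ decreases strictly from $\lambda>1$ to $s\lambda<1$ on $(0,\infty)$. It therefore has a unique positive fixed point $t_\lambda$, and $|t|$ converges monotonically to $t_\lambda$. Consequently
\[
(\RQd,\RQu)(\mF_m)\longrightarrow\Bigl(0,\ \frac{Nt_b^2}{t_\alpha^2+Nt_b^2}\Bigr),
\]
which is within $\delta$ of the CD endpoint $(0,1)$ for large $N$.
\end{proof}

\end{document}
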